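\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Oth}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Asymptotic Capacity Gap of the Gaussian Mesh Network with Half-Duplex or Self-Interfering Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we determine how fast powerful relays come to act as a receive antenna array when they cannot transmit and listen perfectly at the same time. Ong and Motani showed that the capacity of a Gaussian mesh network with one source, one destination and ideal full-duplex relays tends to the array capacity as the relay power $P$ grows. We study the same network, with fixed gains, fixed source power and a direct link, when the relays are half-duplex or suffer residual self-interference. We show that the capacity falls short of the array capacity by $(\gamma+o(1))\log\log P/\log P$. For any number of relays, the constant $\gamma>0$ is the value of an explicit fractional covering linear program. For half-duplex relays the formula is accurate to $O(1/\log P)$. We first prove a converse for all codes, including those with data-dependent schedules. The cut-set bound does not give the right order. We then match the converse with a strategy in which the relays add their observations over the air and cancel their mutual interference without decoding it. In some networks with $K$ half-duplex relays, Gaussian noisy network coding with a fixed schedule has asymptotically at least $K$ times the optimal gap.
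\end{abstract}

\section{Introduction}
The capacity of the Gaussian relay channel \cite{covergamal79} is unknown, and so is that of its extension to several relays \cite{kramergastpar05}. Much of what we know about these channels comes from limiting regimes. Ong and Motani \cite{ongmotani06} identified one such regime, the \emph{mesh network}, in which a source of fixed power is helped by $K$ relays whose power $P$ grows without bound. They proved that compress-forward then approaches the capacity $C_\infty$ of the antenna array formed by the relays and the destination. Taking quantization noise of order $P^{-1/K}$ in their Theorem~2 shows that the gap to $C_\infty$ decays at least as fast as a power of $P$.

That result asks each relay to hear a weak source perfectly while it transmits with unbounded power. A half-duplex relay hears nothing while it transmits, and a full-duplex relay with residual self-interference hears less as its power grows. The limit $C_\infty$ survives, because a powerful relay can speak in short bursts. The question is how much any strategy can do for the speed of convergence.

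In this paper, we answer this question. Suppose that the source reaches every node, that every relay reaches the destination, and that very strong transmission costs each relay a fixed positive fraction of its received signal-to-noise ratio (SNR). The fraction may be arbitrarily small. We prove that the capacity $C$ satisfies
\begin{equation}\label{eq:intro}
C=C_\infty-(\gamma+o(1))\frac{\log\log P}{\log P},
\end{equation}
and we find the constant $\gamma>0$. Coming within $\delta$ of the array therefore takes relay power $\exp\{(\gamma+o(1))\delta^{-1}\log\delta^{-1}\}$, while a polynomial in $1/\delta$ is enough for ideal relays. Our result, Theorem~\ref{thm:capacity}, also allows the relay powers to grow at unrelated speeds.

The closest converse results concern Cover's problem \cite{cover87}, in which one relay has a noiseless link to the destination. Wu, Barnes and \"Ozg\"ur \cite{wbo19} showed for the symmetric Gaussian channel that no finite link rate achieves $C_\infty$. El Gamal, Gohari and Nair \cite{egn22} proved a strengthened cut-set bound for a single relay, and showed that it is strictly below the cut-set bound for the full-duplex Gaussian relay channel with nonzero gains. Their Proposition~2 implies that the link in Cover's problem needs rate $\frac12\log(1/\delta)-O(1)$ for a gap of $\delta$. This suggests the order in \eqref{eq:intro} for one relay on a fixed schedule. Our converse builds on their method.

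Earlier work on imperfect relays includes the following.
\begin{itemize}
\item H{\o}st-Madsen and Zhang \cite{hostmadsen05} bounded the capacity with one half-duplex relay on a fixed schedule. Kramer \cite{kramer04} observed that a data-dependent schedule can do better.
\item Cardone et al.\ \cite{cardone13} showed that noisy network coding \cite{nnc11} is within a constant of the cut-set bound in half-duplex networks.
\item Rezaei et al.\ \cite{rezaei08} came within $O(1/\log P)$ of the cut-set bound for two half-duplex relays, when there is no direct link and the source power also grows.
\item Zlatanov et al.\ \cite{zlatanov15} found the capacity with one self-interfering relay and no direct link.
\end{itemize}
A constant-gap result cannot resolve a vanishing gap. The cut-set bound is not enough either, since in our setting it equals $C_\infty-O(1/\log P)$.

We proceed in two steps. First, we show that every code near capacity makes each relay transmit at large amplitude for a fraction of about $\log\log P/\log P$ of the time. Each set of simultaneous transmitters costs the array a certain rate, and so the gap is at least the value of a covering program. Second, we show that every cover can be realized, although the destination has only one antenna. The relays deliver just the maximum ratio combination of their observations. For this we use linear hashing of a sum \cite{kornermarton79,krithivasan09}, computation over the air \cite{nazergastpar07}, and the choice of an admissible codeword from a coset \cite{padakandla13}. Each relay also subtracts from its own report the interference that it caused in the reports of the others, which is a form of interference neutralization \cite{mohajer11}.

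Section~\ref{sec:model} gives the model and the covering program. Section~\ref{sec:letter} proves a single-letter theorem, which Section~\ref{sec:upper} turns into an upper bound on the capacity. Section~\ref{sec:ach} presents the coding strategy. Section~\ref{sec:capacity} combines the bounds and compares them with the cut-set bound and with noisy network coding. Section~\ref{sec:conclusion} contains closing remarks.

\section{Channel Model}\label{sec:model}
Node 1 is the source and only transmits. Node $T$ is the destination and only receives. The relays form the set $\Rel=\{2,\dotsc,T-1\}$, and $K=|\Rel|\geq1$. We scale the source power and all noise variances to one. The channel is memoryless, with outputs
\begin{subequations}\label{eq:model}
\begin{align}
Y_j&=\varphi_j(X_j)\Big(h_jX_1+\sum_{i\in\Rel\setminus\{j\}}g_{ij}X_i\Big)+Z_j,\qquad j\in\Rel,\\
Y_T&=h_TX_1+\sum_{i\in\Rel}g_{iT}X_i+Z_T,
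\end{align}
\end{subequations}
where the $Z_j$ are independent standard Gaussians. The gains are fixed and known to all nodes. We assume throughout that $h_T>0$, and that $h_j>0$ and $g_{jT}>0$ for all $j\in\Rel$, as in the path loss model of \cite{ongmotani06}. The gains between relays are arbitrary real numbers.

The measurable function $\varphi_j:\mathbb{R}\to[0,1]$ describes how transmission affects reception at relay $j$. The ideal relay of \cite{ongmotani06} has $\varphi_j\equiv1$. We assume instead that
\begin{equation}\label{eq:phi}
\varphi_j(0)=1,\qquad \lim_{|x|\to\infty}\varphi_j(x)=\rho_j<1,\qquad j\in\Rel.
\end{equation}
There are two main examples, both with $\rho_j=0$.
\begin{itemize}
\item A \emph{half-duplex} relay has $\varphi_j(x)=0$ for all $x\neq0$. It may choose when to transmit from what it has heard.
\item A \emph{self-interfering} relay has $\varphi_j(x)=(1+\kappa_jx^2)^{-1/2}$ for some $\kappa_j>0$. Equivalently, its noise variance is $1+\kappa_jx^2$ while it sends the symbol $x$, as in \cite{zlatanov15}.
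\end{itemize}

In a code of length $n$, the source input $X_1^n$ is a function of a uniform message, and the input $X_{jt}$ of relay $j$ at time $t$ is a function of $Y_j^{t-1}$. The power constraints are $\frac1n\sum_tE[X_{jt}^2]\leq P_j$, with $P_1=1$. The capacity $C$ is the supremum of the rates achievable with vanishing error probability. Logarithms are natural. We write
\begin{equation}
P=\min_{j\in\Rel}P_j,\qquad L=\log P,\qquad s=h_T^2+\sum_{j\in\Rel}h_j^2,\qquad C_\infty=\tfrac12\log(1+s).
\end{equation}
The letter $k$ denotes a positive constant that may change from line to line. It depends only on the gains and the $\varphi_j$, as do the constants in $O(\cdot)$ and the meaning of ``$P$ large''.

We now define the cost of losing part of the array. Let $\mu=s/(2(1+s))$, the marginal value of source power. For $0\leq\sigma\leq s$, let
\begin{equation}
\ell(\sigma)=\max_{p\geq0}\Big[\tfrac12\log(1+\sigma p)-\mu p\Big]
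=\begin{cases}0,&\sigma\leq2\mu,\\[2pt]
\frac12\log\frac{\sigma}{2\mu}-\frac12+\frac{\mu}{\sigma},&\sigma\geq2\mu.\end{cases}
\end{equation}
The maximizer is $p(\sigma)=(1+1/s-1/\sigma)^+\in[0,1]$. In particular, $p(s)=1$ and $\ell(s)+\mu=C_\infty$. Put
\begin{equation}
f(x)=\ell(s)-\ell(s-x),\qquad w_j=(1-\rho_j^2)h_j^2,\qquad c(A)=f\Big(\sum_{j\in A}w_j\Big),\quad A\subseteq\Rel.
\end{equation}
Since $\ell'(\sigma)=p(\sigma)/(2+2\sigma p(\sigma))$, the function $f$ is nondecreasing and $\frac12$-Lipschitz on $[0,s]$, with $f(0)=0$ and $f'(0)>0$. Hence $c(A)\geq c_{\min}=\min_jc(\{j\})>0$ for all $A\neq\emptyset$.

The \emph{covering program} is
\begin{equation}\label{eq:lp}
\Gamma=\min\Big\{\sum_{\emptyset\neq A\subseteq\Rel}c(A)\tau_A\ :\ \tau_A\geq0,\ \ \sum_{A\ni j}\tau_A\geq\frac1{\log P_j}\ \text{ for all }j\in\Rel\Big\}.
\end{equation}
The constraint of the weakest relay and the choice $\tau_\Rel=1/L$ give $c_{\min}/L\leq\Gamma\leq c(\Rel)/L$.

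Our error term depends on the speed of convergence in \eqref{eq:phi}. Define
\begin{equation}
\omega(B)=\max_{j\in\Rel}\sup_{|x|>B}|\varphi_j(x)^2-\rho_j^2|,\qquad
\mathcal{E}(P)=\inf_{B\geq3}\big[\log B+\omega(B)\log L\big].
\end{equation}
For large $P$ we have $\mathcal{E}(P)\geq1$, and $\mathcal{E}(P)=o(\log L)$ because $\omega(B)\to0$. For half-duplex relays, $\mathcal{E}(P)=O(1)$. For self-interfering relays, the choice $B^2=\log L$ gives $\mathcal{E}(P)=O(\log\log L)$.

\section{Approaching a Cut-Set Bound Exposes the Relay Noise}\label{sec:letter}
This section treats one channel use. Here $U$ stands for the observation of one relay, $O$ for those of the other relays, and $D$ for that of the destination. The theorem says that a certain rate expression can be close to its maximum only if an auxiliary variable $V$ reveals the noise in $U$ accurately. The expression, and its splitting into two nonnegative losses, follow \cite{egn22}. We need a quantitative form that allows the side information $O$ and is uniform in the gains and the input distribution.

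Let $X$ take finitely many real values, and let
\begin{equation}
U=aX+Z_U,\qquad O=\mathbf{o}X+\mathbf{Z}_O,\qquad D=bX+Z_D.
\end{equation}
The noises are independent standard Gaussians, independent of $X$, and the vector $O$ may be empty. Assume that $b>0$ and $\sigma=a^2+\|\mathbf{o}\|^2+b^2\leq s$.

\begin{thm}\label{thm:letter}
Let $V$ be a random vector such that $O$ is a function of $V$ and $Z_D$ is independent of $(X,U,V)$. Define
\begin{equation}\label{eq:eps}
\varepsilon=\ell(\sigma)+\mu E[X^2]-\big[I(X;U,O)+I(X;D|V)-I(X;U|V)\big].
\end{equation}
Then $\varepsilon\geq0$. If also $a\geq a_0>0$ and $p(\sigma)\geq\frac12$, then for every $\theta>0$,
\begin{equation}\label{eq:expose}
I(Z_U;V|X)\geq\frac12\log\frac1\theta-\frac{\varepsilon}{\theta}-k\big(1+E[X^2]\big),
\end{equation}
where $k$ depends only on $a_0$, $b$ and $s$.
\end{thm}

\emph{Proof:} First, we split $\varepsilon$ into two losses. The chain rule and the independence of $Z_D$ give
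\begin{align*}
I(X;D|V)-I(X;U|V)&=I(X;D|U,V)-I(X;U|V,D),\\
I(X;D|U,V)&=I(X;D|U,O)-I(V;D|U,O).
\end{align*}
So the bracket in \eqref{eq:eps} equals $I(X;U,O,D)-I(V;D|U,O)-I(X;U|V,D)$.

Let $p=p(\sigma)$, and let $Q$ be the law that $(U,O,D)$ would have with input $\mathcal{N}(0,p)$. Writing $\KL$ for relative entropy, we have
\begin{equation*}
I(X;U,O,D)+\KL(P_{UOD}\|Q)=\frac12\log(1+\sigma p)+\frac{\sigma(E[X^2]-p)}{2(1+\sigma p)}\leq\ell(\sigma)+\mu E[X^2].
\end{equation*}
The last step holds because $\sigma/(2+2\sigma p)$ equals $\mu$ if $p>0$ and is at most $\mu$ if $p=0$. By the chain rule for relative entropy,
\begin{equation}\label{eq:twolosses}
\varepsilon\geq E\big[\KL(P_{D|U,V}\|Q_{D|U,O})\big]+I(X;U|V,D)\geq0.
\end{equation}

Next, we show that $V$ nearly determines $U$. The law $Q_{D|U,O}$ is $\mathcal{N}(m,v)$, where
\begin{equation*}
m=\frac{bp\,(aU+\mathbf{o}^{\mathsf T}O)}{1+p(\sigma-b^2)},\qquad v=1+\frac{b^2p}{1+p(\sigma-b^2)}.
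\end{equation*}
Set $M=m/(1+2v)$. This is a linear function of $(U,O)$. Under the additional hypotheses, its coefficient of $U$ is at least $1/k$, and $E[M^2]\leq k(1+E[X^2])$.

Fix a value of $(U,V)$. Let $\nu$ be the law of $X$ given $(U,V)$, and $\bar\nu$ its law given $V$. With $\mathsf{n}$ the standard Gaussian density, put
\begin{equation*}
q(d)=\int \mathsf{n}(d-bx)\,\nu(dx),\qquad \nu_d(dx)=\frac{\mathsf{n}(d-bx)\,\nu(dx)}{q(d)},
\end{equation*}
and define $\bar q$ and $\bar\nu_d$ from $\bar\nu$ in the same way. Thus $\nu_d$ and $\bar\nu_d$ are the two posteriors after $D=d$ is also observed. Let
\begin{equation*}
\varepsilon_1=\KL\big(q\,\|\,\mathcal{N}(m,v)\big),\qquad
\varepsilon_2=\int q(y)\KL(\nu_y\|\bar\nu_y)\,dy,\qquad
\Omega=1+M^2+\int x^2\,d(\nu+\bar\nu).
\end{equation*}
These are functions of $(U,V)$. We have $E[\varepsilon_1+\varepsilon_2]\leq\varepsilon$ by \eqref{eq:twolosses}, and $E[\Omega]\leq k(1+E[X^2])$. By Jensen's inequality, for all $d\in[0,1]$,
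\begin{equation}\label{eq:jensen}
q(d),\quad \bar q(d),\quad \int e^{-b^2x^2/3}\,\bar\nu(dx)\quad\text{all lie in }[e^{-k\Omega},1].
\end{equation}

The function $y\mapsto(y-M)e^{-y^2}$ is bounded by $1+|M|$ in absolute value, and has mean zero under $\mathcal{N}(m,v)$. Its mean under $\mathcal{N}(bx,1)$ is $\Psi(x)/\sqrt3$, where
\begin{equation*}
\Psi(x)=(bx/3-M)\,e^{-b^2x^2/3}.
\end{equation*}
Pinsker's inequality therefore gives
\begin{equation}\label{eq:pinsker}
\Big|\int\Psi\,d\nu\Big|\leq(1+|M|)\sqrt{6\varepsilon_1}.
\end{equation}

We transfer this estimate from $\nu$ to $\bar\nu$. By \eqref{eq:jensen}, some $d\in[0,1]$ has $\KL(\nu_d\|\bar\nu_d)\leq e^{k\Omega}\varepsilon_2$. For this $d$, let $G(x)=\Psi(x)/\mathsf{n}(d-bx)$. For all $x$,
\begin{equation*}
\frac{\Psi(x)^2}{\mathsf{n}(d-bx)}=\sqrt{2\pi}\,(bx/3-M)^2\,e^{-b^2x^2/6-dbx+d^2/2}\leq k(1+M^2).
\end{equation*}
Hence $\int G^2\,d(\nu_d+\bar\nu_d)\leq e^{k\Omega}$. For any two laws $\pi$ and $\pi'$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\leq\KL(\pi\|\pi')$ give
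\begin{equation*}
\Big|\int G\,d(\pi-\pi')\Big|^2\leq2\KL(\pi\|\pi')\int G^2\,d(\pi+\pi').
\end{equation*}
Applied to $\nu_d$ and $\bar\nu_d$, this yields
\begin{equation}\label{eq:transfer}
\left|\frac{\int\Psi\,d\nu}{q(d)}-\frac{\int\Psi\,d\bar\nu}{\bar q(d)}\right|\leq e^{k\Omega}\sqrt{\varepsilon_2}.
\end{equation}
From \eqref{eq:jensen}--\eqref{eq:transfer}, we get $|\int\Psi\,d\bar\nu|\leq e^{k\Omega}\sqrt{\varepsilon_1+\varepsilon_2}$. On the other hand,
\begin{equation*}
\int\Psi\,d\bar\nu=(\bar M-M)\int e^{-b^2x^2/3}\,d\bar\nu,\qquad
\bar M=\frac{\int(bx/3)e^{-b^2x^2/3}\,d\bar\nu}{\int e^{-b^2x^2/3}\,d\bar\nu}.
\end{equation*}
Both $\bar M$ and $O$ are functions of $V$. Solving the linear equation $M=\bar M$ for $U$ therefore gives a function $\hat U$ of $V$ with
\begin{equation}
(U-\hat U)^2\leq e^{k\Omega}(\varepsilon_1+\varepsilon_2).
\end{equation}

Finally, we pass to entropy, where the factor $e^{k\Omega}$ enters only through its logarithm. We may assume that $I(Z_U;V|X)$ is finite. Comparison with the Cauchy density of scale $\sqrt\theta$ gives
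\begin{align*}
h(Z_U|X,V)\leq h(U-\hat U)&\leq\log(\pi\sqrt\theta)+E\log\Big(1+\frac{(U-\hat U)^2}{\theta}\Big)\\
&\leq\log(\pi\sqrt\theta)+kE[\Omega]+\frac\varepsilon\theta.
\end{align*}
Subtracting this from $h(Z_U|X)=\frac12\log2\pi e$ proves \eqref{eq:expose}.\eop

\section{An Upper Bound on the Capacity of the Mesh Network}\label{sec:upper}
Take any code of any length $n$ that meets the power constraints, and put
\begin{equation}
\delta=C_\infty-\tfrac1nI(X_1^n;Y_T^n).
\end{equation}
We bound $\delta$ from below. The past $F_t=Y_\Rel^{t-1}$ determines all relay inputs at time $t$. So, given $F_t$, each output $Y_{jt}$ is equivalent to its interference-free version
\begin{equation}
\tilde Y_{jt}=\varphi_j(X_{jt})h_jX_{1t}+Z_{jt}\quad(j\in\Rel),\qquad \tilde Y_{Tt}=h_TX_{1t}+Z_{Tt}.
\end{equation}
The array SNR at time $t$, which is a function of $F_t$, and the average cost of its reduction are
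\begin{equation}
\sigma_t=h_T^2+\sum_{j\in\Rel}\varphi_j(X_{jt})^2h_j^2,\qquad \bar c=\frac1n\sum_{t=1}^nE[f(s-\sigma_t)].
\end{equation}
Our goal is a lower bound slightly below $\Gamma\log L$. We may therefore assume that $\delta\leq\Gamma\log L$, and we take $P$ large.

\subsection{At a Single Relay}
Fix $i\in\Rel$ and let $\Oth=\Rel\setminus\{i\}$. We use the auxiliary variable of \cite{egn22}, enlarged by all outputs of the other relays:
\begin{equation}
V_t=\big(Y_\Oth^n,\,Y_i^{t-1},\,Y_{T,t+1}^n\big).
\end{equation}
It determines $F_t$ and $\tilde Y_{\Oth t}$. Since the destination does not transmit, $Z_{Tt}$ is independent of $(X_1^n,Y_\Rel^n,V_t)$.

Let $J_t=I(X_1^n;Y_\Oth^n,Y_i^t,Y_{T,t+1}^n)$ for $0\leq t\leq n$. These numbers are finite, and $J_0\geq I(X_1^n;Y_T^n)$. Moreover,
\begin{subequations}\label{eq:telescope}
\begin{align}
J_n&=I(X_1^n;Y_\Rel^n)=\sum_{t=1}^nI(X_{1t};\tilde Y_{\Rel t}|F_t),\\
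J_{t-1}-J_t&=I(X_1^n;Y_{Tt}|V_t)-I(X_1^n;Y_{it}|V_t)
\leq I(X_{1t};\tilde Y_{Tt}|V_t)-I(X_{1t};\tilde Y_{it}|V_t).
\end{align}
\end{subequations}
Conditionally on $F_t$, apply Theorem~\ref{thm:letter} with
\begin{equation*}
(X,U,O,D,V)=(X_{1t},\tilde Y_{it},\tilde Y_{\Oth t},\tilde Y_{Tt},V_t).
\end{equation*}
Call the resulting value of \eqref{eq:eps} $\varepsilon_t$. It is a nonnegative function of $F_t$. Summing \eqref{eq:telescope} and using the source power constraint, we get
\begin{equation*}
J_0\leq\sum_tE\big[\ell(\sigma_t)+\mu X_{1t}^2-\varepsilon_t\big]\leq n(C_\infty-\bar c)-\sum_tE[\varepsilon_t].
\end{equation*}
Hence
\begin{equation}\label{eq:budget}
0\leq\frac1n\sum_tE[\varepsilon_t]\leq\delta-\bar c.
\end{equation}
We choose
\begin{equation}\label{eq:theta}
\theta=\delta-\bar c+1/L.
\end{equation}
This number does not depend on $i$, and $0\leq\log(1/\theta)\leq\log L$.

Fix $\eta>0$ with $\eta\leq\frac12\min_{j\in\Rel}h_j^2$ and $p(s-\eta)\geq\frac12$. When $s-\sigma_t\leq\eta$, the second part of Theorem~\ref{thm:letter} applies with $a_0=h_i/\sqrt2$. By Markov's inequality, the time-averaged probability that $s-\sigma_t>\eta$ is at most $\bar c/f(\eta)=O(\log L/L)$. On that event we use only the nonnegativity of mutual information. Averaging \eqref{eq:expose} and using \eqref{eq:budget} gives
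\begin{equation}\label{eq:need}
\frac1n\sum_tI(Z_{it};V_t|X_{1t},F_t)\geq\Big(1-\frac{k\log L}{L}\Big)\frac12\log\frac1\theta-k\geq\frac12\log\frac1\theta-k.
\end{equation}

This information about the noise at relay $i$ can leave the relay only through its input. By induction on $t$, the sequence $Y_i^{t-1}$ is a function of $(X_1^n,Z_i^{t-1},Y_\Oth^{t-1})$. Also, $Z_{it}$ is independent of $(X_1^n,Z_i^{t-1},F_t)$. With $H_t=(X_1^n,Y_\Oth^{t-1},Y_T^{t-1})$, it follows that
\begin{align}
\sum_tI(Z_{it};V_t|X_{1t},F_t)&\leq\sum_tI(Z_{it};X_1^n,Z_i^{t-1},Y_\Oth^n,Y_T^n)\nonumber\\
&=I(Z_i^n;Y_\Oth^n,Y_T^n|X_1^n)
\leq\sum_tI(X_{it};Y_{\Oth t},Y_{Tt}|H_t).\label{eq:outflow}
\end{align}
For the last step, note that given $H_t$, the vector $(Y_{\Oth t},Y_{Tt})$ is the sum of a known vector, a known gain vector times $X_{it}$, and standard Gaussian noise independent of $(H_t,Z_i^n,X_{it})$. The squared norm of the gain vector is at most $k$, because $\varphi_j\leq1$.

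Fix $B\geq3$ and let $\alpha_i=\frac1n\sum_t\Pr\{|X_{it}|>B\}$. Conditioning a term of the last sum on the indicator of $\{|X_{it}|>B\}$ lowers it by at most $\log2$. The Gaussian capacity bound and Jensen's inequality then give
\begin{align}
\frac1n\sum_tI(X_{it};Y_{\Oth t},Y_{Tt}|H_t)&\leq\log2+\frac12\log(1+kB^2)+\frac{\alpha_i}2\log\Big(1+\frac{kP_i}{\alpha_i}\Big)\nonumber\\
&\leq\frac{\alpha_i}2\log P_i+\log B+k,\label{eq:supply}
\end{align}
where the terms in $\alpha_i$ are zero if $\alpha_i=0$. By \eqref{eq:need}--\eqref{eq:supply}, every relay satisfies
\begin{equation}\label{eq:duty}
\alpha_i\log P_i\geq\Lambda,\qquad\text{where }\Lambda=\log\frac1\theta-2\log B-k\leq\log L.
\end{equation}

\subsection{In the Mesh Network}
Let $A_t=\{j\in\Rel:|X_{jt}|>B\}$ and $\tau_A=\frac1n\sum_t\Pr\{A_t=A\}$. Then $\alpha_i=\sum_{A\ni i}\tau_A$. If $\Lambda>0$, \eqref{eq:duty} says that the numbers $\tau_A/\Lambda$ are feasible in \eqref{eq:lp}. So in all cases $\sum_Ac(A)\tau_A\geq\Gamma\Lambda^+$.

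We also have $s-\sigma_t\geq\sum_{j\in A_t}w_j-s\,\omega(B)$. Since $f$ is nondecreasing and Lipschitz, and $c(A)\geq c_{\min}$ for $A\neq\emptyset$, this gives $f(s-\sigma_t)\geq(1-k\omega(B))^+c(A_t)$. Hence
\begin{equation*}
\bar c\geq(1-k\omega(B))^+\,\Gamma\Lambda^+\geq\Gamma\Lambda-k\Gamma\omega(B)\log L.
\end{equation*}
By \eqref{eq:theta} and $\Gamma=O(1/L)$,
\begin{equation*}
\delta=\bar c+\theta-\frac1L\geq\Gamma\log\frac1\theta+\theta-\frac kL\big[\log B+\omega(B)\log L\big].
\end{equation*}
The function $\Gamma\log(1/\theta)+\theta$ is smallest at $\theta=\Gamma$. Its value there is at least $\Gamma\log L-k/L$, since $\Gamma\leq c(\Rel)/L$. None of the constants depends on $B$ or on the code. Optimizing over $B$ and applying Fano's inequality, we obtain the following theorem.

\begin{thm}\label{thm:upper}
For the mesh network of Section~\ref{sec:model} and $P$ large,
\begin{equation}
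C\leq C_\infty-\Gamma\log\log P+k\,\frac{\mathcal{E}(P)}{\log P}.
\end{equation}
\end{thm}

\section{Achievable Rates}\label{sec:ach}
We now realize an optimal solution $(\tau_A^*)$ of \eqref{eq:lp}. With a constant $k_0$ to be chosen below, let
\begin{equation}
\tau_A=(\log L+k_0)\,\tau_A^*\quad(A\neq\emptyset),\qquad \tau=\sum_{A\neq\emptyset}\tau_A,\qquad\tau_\emptyset=1-\tau.
\end{equation}
Then $\tau\leq(\log L+k_0)\Gamma/c_{\min}=O(\log L/L)$, so $\tau\leq\frac12$ for $P$ large. We code in blocks of length $N$, and let $N\to\infty$ with the powers fixed. Each position $t$ in a block is assigned a set $A(t)$ of transmitting relays, in such a way that the fraction of positions with $A(t)=A$ tends to $\tau_A$. We use shared and private randomness, which is removed at the end.

Let $r_j=\inf\{\varphi_j(x):|x|>\sqrt P/2\}$. Put $r_{jt}=r_j$ if $j\in A(t)$, and $r_{jt}=1$ otherwise. Define
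\begin{equation}
\sigma_A=s-\sum_{j\in A}(1-r_j^2)h_j^2.
\end{equation}
Let $p_A=p(\sigma_A)$ for $A\neq\emptyset$, and choose $p_\emptyset$ so that $\sum_A\tau_Ap_A=1$. Then $1\leq p_\emptyset\leq1+2\tau\leq2$. In each block the source sends a new message, using a random codebook whose entries at position $t$ are independent $\mathcal{N}(0,p_{A(t)})$.

\subsection{At the Relays}
Let $M_j=\lfloor g_{jT}\sqrt{P_j}/2\rfloor$. Let $\mathcal{U}_j$ be the set of integer vectors $u$ of length $N$ with $M_j<u_t\leq2M_j$ when $j\in A(t)$, and $u_t=0$ otherwise. In every block, relay $j$ sends $X_{jt}=u_{jt}/g_{jT}$ for some $u_j\in\mathcal{U}_j$ chosen before the block begins. Its nonzero inputs lie in $(\sqrt{P_j}/2,\sqrt{P_j}]$. So it meets its power constraint, and $\varphi_j(X_{jt})\geq r_{jt}$.

The relay multiplies $Y_{jt}$ by $r_{jt}/\varphi_j(X_{jt})$, with $0/0=0$, and adds private Gaussian noise to bring the noise variance back to one. The result is
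\begin{equation}
Y'_{jt}=r_{jt}\Big(h_jX_{1t}+\sum_{i\in\Rel\setminus\{j\}}g_{ij}X_{it}\Big)+Z'_{jt}.
\end{equation}
Given the source inputs and everything that precedes the block, the $Z'_{jt}$ are independent standard Gaussians. The relay makes no attempt to remove the interference in $Y'_{jt}$. It subtracts the interference that it has itself caused, and forms
\begin{equation}
S_{jt}=r_{jt}h_jY'_{jt}-X_{jt}\sum_{i\in\Rel\setminus\{j\}}r_{it}^2h_ig_{ji}.
\end{equation}
Each $S_{jt}$ may be very large. In the sum, however, all relay inputs cancel:
\begin{equation}\label{eq:cancel}
\sum_{j\in\Rel}S_{jt}=(\sigma_{A(t)}-h_T^2)X_{1t}+\sum_{j\in\Rel}r_{jt}h_jZ'_{jt}.
\end{equation}

Next, the relay quantizes with step $\Delta=L^{-1/2}$. With fresh shared dithers $\xi_{jt}$, independent and uniform on $[0,1)$, it computes the integers $q_{jt}=\lfloor S_{jt}/\Delta+\xi_{jt}\rfloor$. Then
\begin{equation}\label{eq:dither}
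\Delta\big(q_{jt}-\xi_{jt}+\tfrac12\big)=S_{jt}+W_{jt}.
\end{equation}
Given the source inputs and everything generated before these dithers, the $W_{jt}$ are independent and uniform on $(-\Delta/2,\Delta/2]$.

The vector $q_j$ determines the input in the next block. Let $\mathsf{p}$ be a prime, specified below. For that block, draw fresh shared vectors $\alpha,\beta\in\mathbb{F}_\mathsf{p}^N$ and scalars $\zeta_j\in\mathbb{F}_\mathsf{p}$, all uniform and independent. Relay $j$ chooses $u_j\in\mathcal{U}_j$ such that
\begin{equation}\label{eq:coset}
\langle\beta,u_j\rangle\equiv\langle\alpha,q_j\rangle+\zeta_j\pmod{\mathsf{p}}.
\end{equation}
In the first block, and whenever \eqref{eq:coset} has no solution, it sends a fixed element of $\mathcal{U}_j$.

Suppose that $\mathsf{p}>M_j$. Given $(\alpha,q_j)$, the events that different elements of $\mathcal{U}_j$ satisfy \eqref{eq:coset} are pairwise independent and have probability $1/\mathsf{p}$. By Chebyshev's inequality,
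\begin{equation}\label{eq:encfail}
\Pr\{\text{\eqref{eq:coset} has no solution}\}\leq\mathsf{p}/|\mathcal{U}_j|.
\end{equation}

\subsection{At the Destination}
Consider a block other than the first. Let $q=\sum_jq_j$ be the sum of the quantized vectors from the previous block. In the current block, $Y_{Tt}=\sum_ju_{jt}+\tilde Y_{Tt}$, where $\tilde Y_{Tt}=h_TX_{1t}+Z_{Tt}$. Write $d_t=\lfloor\tilde Y_{Tt}\rfloor$, so that $\lfloor Y_{Tt}\rfloor=\sum_ju_{jt}+d_t$. If all relays have solved \eqref{eq:coset}, the destination can compute
\begin{equation}\label{eq:hash}
\langle\beta,\lfloor Y_T\rfloor\rangle-\sum_{j\in\Rel}\zeta_j\equiv\langle\alpha,q\rangle+\langle\beta,d\rangle\pmod{\mathsf{p}}.
\end{equation}
It looks for a unique pair $(q,d)$ with this hash value in
\begin{equation}
\mathcal{T}=\big\{(q,d)\in\mathbb{Z}^N\times\mathbb{Z}^N:\ \|q\|_1\leq k_1N/\Delta,\ \|d\|_1\leq k_1N\big\}.
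\end{equation}

We have $|q_t|\leq|\sum_jS_{jt}|/\Delta+K$. By \eqref{eq:cancel}, the bound $p_A\leq2$ and the law of large numbers, there is a constant $k_1$ for which the true pair lies in $\mathcal{T}$ with probability tending to one. The number of integer vectors of length $N$ with $\|\cdot\|_1\leq Nx$ is at most
\begin{equation*}
e^N\Big(\sum_{z\in\mathbb{Z}}e^{-|z|/x}\Big)^N\leq\big(e(1+2x)\big)^N.
\end{equation*}
So $|\mathcal{T}|\leq(k_2/\Delta)^N$ for a constant $k_2\geq1$. Neither $k_1$ nor $k_2$ depends on $k_0$.

By Bertrand's postulate, choose $\mathsf{p}$ between $(2k_2/\Delta)^N$ and $2(2k_2/\Delta)^N$. For large $N$, we have $\mathsf{p}>\max_jM_j$, and distinct elements of $\mathcal{T}$ are distinct modulo $\mathsf{p}$. The true pair is independent of the current $(\alpha,\beta)$. Hence the probability that it lies in $\mathcal{T}$ and shares its hash value with another element of $\mathcal{T}$ is at most $|\mathcal{T}|/\mathsf{p}\leq2^{-N}$.

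It remains to check \eqref{eq:encfail}. By the covering constraints,
\begin{align*}
\lim_{N\to\infty}\frac1N\log|\mathcal{U}_j|&\geq(\log L+k_0)\frac{\log M_j}{\log P_j}\geq(\log L+k_0)\Big(\frac12-\frac kL\Big),\\
\lim_{N\to\infty}\frac1N\log\mathsf{p}&=\frac12\log L+\log(2k_2).
\end{align*}
With $k_0=2\log(2k_2)+2$ and $P$ large, the first limit exceeds the second. So the bound in \eqref{eq:encfail} tends to zero.

Thus, over any fixed number of blocks, the destination recovers every pair $(q,d)$ with probability tending to one. From $d_t$ and the fractional part of $Y_{Tt}$ it obtains $\tilde Y_{Tt}$ exactly. In the first block it obtains $\tilde Y_{Tt}$ by subtracting the known relay inputs. For every block but the last, it now combines the $q$ and the $\tilde Y_T$ that belong to that block. By \eqref{eq:cancel} and \eqref{eq:dither},
\begin{equation*}
\Delta\Big(q_t-\sum_{j\in\Rel}\big(\xi_{jt}-\tfrac12\big)\Big)+h_T\tilde Y_{Tt}
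=\sigma_{A(t)}X_{1t}+h_TZ_{Tt}+\sum_{j\in\Rel}\big(r_{jt}h_jZ'_{jt}+W_{jt}\big).
\end{equation*}
The right side is the output of a memoryless channel with known state $A(t)$. Its additive noise is independent of the input and has variance $\sigma_{A(t)}+K\Delta^2/12$. For a Gaussian input, Gaussian noise gives the least mutual information at a given variance. So the messages can be decoded at every rate below
\begin{equation}\label{eq:rate}
R=\sum_A\frac{\tau_A}2\log\Big(1+\frac{\sigma_A^2p_A}{\sigma_A+K\Delta^2/12}\Big)
\geq\sum_A\frac{\tau_A}2\log(1+\sigma_Ap_A)-\frac{K}{24h_T^2L}.
\end{equation}

The last block carries no message, and its cost vanishes as the number of blocks grows. As usual, we reduce the codebook variances by an arbitrarily small amount and replace by zero any codeword that exceeds the power constraint. All power constraints then hold for every value of the shared and private randomness. Fixing a value with small error probability gives a deterministic code. Hence $C\geq R$.

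To evaluate $R$, note that $\frac12\log(1+sp)-\mu p$ has its maximum at $p=1$, so its value at $p_\emptyset$ is $\ell(s)-O(\tau^2)$. Since $\sum_A\tau_Ap_A=1$,
\begin{align*}
\sum_A\frac{\tau_A}2\log(1+\sigma_Ap_A)&=C_\infty-\sum_{A\neq\emptyset}\tau_Af(s-\sigma_A)-O(\tau^2)\\
&\geq C_\infty-(\log L+k_0)\Gamma-k\tau\,\omega(\sqrt P/2)-O(\tau^2).
\end{align*}
Here $\tau^2=O(1/L)$. Also $\omega(\sqrt P/2)\log L\leq\mathcal{E}(P)$ for $P$ large. Indeed, $\omega(B)\geq\omega(\sqrt P/2)$ when $B\leq\sqrt P/2$, while for larger $B$ we have $\log B\geq\log L$ and $\omega\leq1$. We have proved the following theorem.

\begin{thm}\label{thm:ach}
For the mesh network of Section~\ref{sec:model} and $P$ large,
\begin{equation}
C\geq C_\infty-\Gamma\log\log P-k\,\frac{\mathcal{E}(P)}{\log P}.
\end{equation}
This holds even under the peak constraints $X_{jt}^2\leq P_j$ at the relays.
\end{thm}

\section{The Capacity Gap of the Gaussian Mesh Network}\label{sec:capacity}
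Theorems~\ref{thm:upper} and~\ref{thm:ach} have the same main term. Since $\Gamma$ is of order $1/\log P$ and $\mathcal{E}(P)=o(\log\log P)$, that term dominates the error. This gives our main result.

\begin{thm}\label{thm:capacity}
Consider the network \eqref{eq:model} with fixed gains and unit source power, where $h_T$ and all $h_j$ and $g_{jT}$ are positive and the relays satisfy \eqref{eq:phi}. As $P=\min_{j\in\Rel}P_j\to\infty$, uniformly in the other relay powers,
\begin{equation}
C_\infty-C=\Gamma\log\log P+O\Big(\frac{\mathcal{E}(P)}{\log P}\Big)=(1+o(1))\,\Gamma\log\log P,
\end{equation}
where $\Gamma$ is given by \eqref{eq:lp}. The error term is $O(1/\log P)$ for half-duplex relays and $O(\log\log\log P/\log P)$ for self-interfering relays.
\end{thm}

We note that $\Gamma$ does not depend on any gain out of a relay. It is also the same for half-duplex relays as for self-interfering relays, however small the fixed coefficients $\kappa_j>0$ are.

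For the rest of this section, let all relays have power $P$. Then $\Gamma=\gamma/\log P$, where $\gamma$ is the value of \eqref{eq:lp} with all right sides replaced by one. This is \eqref{eq:intro}. For example, one half-duplex relay with $h_2=h_3=1$ has $\gamma=\frac12\log2-\frac16$. In several cases the program has a closed-form solution.

\begin{thm}\label{thm:closed}
In the setting of Theorem~\ref{thm:capacity} with equal relay powers, the following hold.
\begin{itemize}
\item[(a)] If $s\leq1$, then $\gamma=c(\Rel)$, which is attained when all relays transmit together.
\item[(b)] If $h_T^2\geq2s/(1+s)$, then $\gamma=\sum_jc(\{j\})$, which is attained when they take turns.
\item[(c)] If all $w_j$ equal $w$, then $\gamma=\min\{Kf(w),f(Kw)\}$.
\end{itemize}
\end{thm}

\emph{Proof:} Each stated value is the cost of a feasible cover. Conversely, if $y_j\geq0$ and $\sum_{j\in A}y_j\leq c(A)$ for all $A$, then $\gamma\geq\sum_jy_j$. For $\sigma>2\mu$ we have $\ell''(\sigma)=(4\mu-\sigma)/(2\sigma^3)$. So the continuously differentiable function $f$ is convex for $x\leq s-4\mu$ and concave for $x\geq s-4\mu$.

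In case (a), $s\leq4\mu$ and $f$ is concave. Take $y_j=c(\Rel)w_j/\sum_iw_i$. In case (b), $\sum_jw_j\leq s-h_T^2\leq s-4\mu$, so $f$ is convex, and hence superadditive, on the range that matters. Take $y_j=f(w_j)$. In case (c), $xf'(x)-f(x)$ starts at zero, is nondecreasing up to some point, and is nonincreasing afterwards. Thus $f(x)/x$ is also nondecreasing and then nonincreasing, and $f(mw)/m$ attains its minimum over $1\leq m\leq K$ at an endpoint. Take every $y_j$ equal to this minimum.\eop

We now compare Theorem~\ref{thm:capacity} with the cut-set bound. Take independent inputs, with $X_1\sim\mathcal{N}(0,1)$. Let each relay send a $\mathcal{N}(0,P)$ symbol with probability $k_3/L$, and zero otherwise. The cut around the source has value at least $(1-k_3/L)^KC_\infty$. A cut with some relay $j$ on the source side has value at least
\begin{equation*}
I(X_j;Y_T|X_1,X_{\Rel\setminus\{j\}})\geq\frac{k_3}{2L}\log(1+g_{jT}^2P),
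\end{equation*}
which exceeds $C_\infty$ for a suitable constant $k_3$ and $P$ large. The cut-set bound is therefore $C_\infty-O(1/\log P)$. It understates the gap by a factor of order at least $\log\log P$.

Finally, we consider forwarding the quantized observations separately. Noisy network coding \cite{nnc11}, which is compress-forward with joint decoding, has the rate
\begin{equation}\label{eq:nnc}
\min_{\mathcal{S}\subseteq\Rel}\Big[I(X_1,X_\mathcal{S};\hat Y_{\mathcal{S}^c},Y_T|X_{\mathcal{S}^c},Q)-I(Y_\mathcal{S};\hat Y_\mathcal{S}|X_1,X_\Rel,\hat Y_{\mathcal{S}^c},Y_T,Q)\Big],
\end{equation}
where $\mathcal{S}^c=\Rel\setminus\mathcal{S}$. In its Gaussian form with a fixed schedule, $Q$ is a finite time-sharing variable. Given $Q$, the inputs are independent zero-mean Gaussians, and $\hat Y_j$ is $Y_j$ plus independent Gaussian noise of variance $v_j(Q)\in(0,\infty]$. Let $R_{\mathrm{NNC}}$ be the supremum of \eqref{eq:nnc} over all such choices that meet the power constraints.

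\begin{thm}\label{thm:nnc}
In the setting of Theorem~\ref{thm:capacity} with $K$ half-duplex relays of equal power,
\begin{equation}\label{eq:nncgap}
C_\infty-R_{\mathrm{NNC}}\geq(Kc_{\min}-o(1))\frac{\log\log P}{\log P}.
\end{equation}
In particular, if $h_2=\dotsb=h_T$ and $s\leq1/K$, then $C_\infty-R_{\mathrm{NNC}}\geq(K-o(1))(C_\infty-C)$.
\end{thm}

\emph{Proof:} Suppose that a choice has rate $C_\infty-\delta$ with $\delta\leq Kc_{\min}\log L/L$. Let $A=A(Q)$ be the set of relays with positive input variance, and let $\alpha=\Pr\{A\neq\emptyset\}$. The term $\mathcal{S}=\emptyset$ and the definition of $\ell$ give
\begin{equation*}
\delta\geq E\Big[f\Big(\sum_{j\in A}h_j^2+\sum_{j\in\Rel\setminus A}\frac{h_j^2}{1+1/v_j}\Big)\Big].
\end{equation*}
Hence $\delta\geq\alpha c_{\min}$, so $\alpha=o(1)$. Since $f(x)\geq x/k$ on $[0,s]$, we also get $E[(1+1/v_j)^{-1}\,|\,A=\emptyset]\leq k\delta$ for every $j$.

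For $P$ large the rate is positive, and so is the term $\mathcal{S}=\Rel$. By Jensen's inequality,
\begin{equation*}
\frac{K(1-\alpha)}2\log\frac1{k\delta}\leq\sum_{j\in\Rel}E\Big[\frac12\log\Big(1+\frac1{v_j}\Big)\Big]\leq I(X_1,X_\Rel;Y_T|Q)\leq\frac\alpha2L+k.
\end{equation*}
Thus $\alpha\geq(K-o(1))\log L/L$, which proves \eqref{eq:nncgap}.

In the special case, $s-h_j^2=Ks/(K+1)\leq s/(1+s)=2\mu$. Then $c(A)=\ell(s)$ for all $A\neq\emptyset$, and $\gamma=c_{\min}$. The last claim follows from Theorem~\ref{thm:capacity}.\eop

\section{Conclusion}\label{sec:conclusion}
Powerful relays that disturb their own receivers still form an antenna array in the limit, but no strategy makes them do so quickly. We have shown that the gap is of order $\log\log P/\log P$, and we have found its leading constant. With equal powers and a weak source, the constant is attained when the relays transmit together and let the channel add their observations. With a strong direct link, it is attained when they take turns.

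We note that the direct link matters. With one half-duplex relay and $h_T=0$, the relay can decode and then forward the message in a fraction $O(1/\log P)$ of the time, so the factor $\log\log P$ disappears. We have not determined the gap for several relays without a direct link, nor the coefficient of the next term in the half-duplex expansion.

\begin{thebibliography}{99}
\small
\bibitem{covergamal79} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{kramergastpar05} G.~Kramer, M.~Gastpar and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{ongmotani06} L.~Ong and M.~Motani, ``The capacity of the single source multiple relay single destination mesh network,'' arXiv:cs/0605093, 2006. Extended version: arXiv:cs/0702154.
\bibitem{cover87} T.~M. Cover, ``The capacity of the relay channel,'' in \emph{Open Problems in Communication and Computation}, Springer, 1987.
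\bibitem{wbo19} X.~Wu, L.~P. Barnes and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' arXiv:1701.02043.
\bibitem{egn22} A.~El Gamal, A.~Gohari and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.
\bibitem{hostmadsen05} A.~H{\o}st-Madsen and J.~Zhang, ``Capacity bounds and power allocation for wireless relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{kramer04} G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. Allerton Conf.}, 2004.
\bibitem{cardone13} M.~Cardone, D.~Tuninetti, R.~Knopp and U.~Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' arXiv:1304.5790.
\bibitem{nnc11} S.~H. Lim, Y.-H. Kim, A.~El Gamal and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
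\bibitem{rezaei08} S.~S. Changiz Rezaei, S.~Oveis Gharan and A.~K. Khandani, ``Cooperative strategies for the half-duplex Gaussian parallel relay channel: Simultaneous relaying versus successive relaying,'' arXiv:0810.4657.
\bibitem{zlatanov15} N.~Zlatanov, E.~Sippel, V.~Jamali and R.~Schober, ``Capacity of the Gaussian two-hop full-duplex relay channel with residual self-interference,'' arXiv:1510.07394.
\bibitem{kornermarton79} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{krithivasan09} D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{nazergastpar07} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
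\bibitem{padakandla13} A.~Padakandla and S.~S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{mohajer11} S.~Mohajer, S.~N. Diggavi, C.~Fragouli and D.~N.~C. Tse, ``Approximate capacity of a class of Gaussian interference-relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}

\end{document}
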